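# Federated Domain Adaptation from Batch Gradients: Coverage-Free Generalization and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated domain adaptation (FDA), a server trains a model for a target client with $n$ samples, helped by source clients. Jiang, Zhang and Koyejo (2024) bound the true target gradient by the Delta error of the aggregation rule, multiplied by a coverage constant that can be exponential in the dimension. We give a training schedule under which this constant is replaced by 4, for every aggregation rule and without a convergence assumption. We then show that the length of the schedule is optimal. If the target reports the gradients of $B$ fixed batches, the best dimension-free bound on the squared target gradient is $\Theta(1/(B\log n))$, for every $B\le n^{2/3}/\log n$. The lower bound holds for arbitrary randomized servers, which may reuse every batch in any number of rounds.

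## 1 Introduction

An FDA server combines biased source gradients with noisy target gradients. Jiang, Zhang and Koyejo (2024), henceforth JZK, measure an aggregation rule by its *Delta error* $\Delta^2_{\rm Aggr}$. This is its mean squared distance from the true target gradient at a parameter drawn from a distribution $\pi$. Their main theorem (Theorem 3.3) assumes that the rule is Lipschitz and that its iterates converge to some $\widehat\theta$. It states that, with probability at least $1-\delta$,

$$\|\nabla\ell_{\mathcal D_T}(\theta^T)\|^2\le \frac1{\delta^2}\Big(\sqrt{C_\epsilon\Delta^2_{\rm Aggr}}+O(\epsilon)\Big)^2+O(1/T)+O(\epsilon),\qquad C_\epsilon=\mathbb E\big[\pi(B_\epsilon(\widehat\theta))^{-2}\big].\tag{1}$$

The constant $C_\epsilon$ pays for the dependence of the iterates on the target sample. If $\pi$ is uniform on the unit ball of $\mathbb R^m$, it is at least $\epsilon^{-2m}$.

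In JZK's auto-weighting algorithm, the target also reports updates from $B$ separate batches. The bound (1) makes no use of this information, which leads to our question:

> *Given $B$ target batches, for how long can a server train while the Delta error alone controls generalization?*

**Summary of Contributions.**

- We prove the bound $3\gamma D/T+4\Delta^2_{\rm Aggr}$ for a schedule of $T\asymp B\log(n/B)$ steps (Theorem 3.2). Here $\gamma$ is the smoothness and $D$ is the initial loss gap.
- We prove that no server has squared target gradient below order $\min\{d^2,\sigma^2,\gamma D/(B\log n)\}$ in all dimensions (Theorem 3.3). Here $d$ is the domain distance and $\sigma$ is the gradient noise.
- We match this lower bound up to an absolute constant for all $B\le n^{2/3}/\log n$, provided $\sigma^2\le\gamma D$ (Corollary 4.2).

## 2 The Problem of Adaptation from Batch Gradients

**Notation.** The loss is $\ell:\mathbb R^m\times\mathcal Z\to\mathbb R_+$. For a domain $\mathcal D$, let $\ell_{\mathcal D}=\mathbb E_{z\sim\mathcal D}\,\ell(\cdot,z)$ and $g_{\mathcal D}=\nabla\ell_{\mathcal D}$. The sources are $\mathcal D_{S_1},\dots,\mathcal D_{S_N}$, the target is $\mathcal D_T$, and $g=g_{\mathcal D_T}$. The target holds $n\ge2$ i.i.d. samples, split in advance into $B$ batches of size $s=n/B$. The average gradient of batch $b$ is $g^b$. The letters $c,C$ denote positive absolute constants.

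**Definition 2.1 ($B$-batch server).** In each of $R$ rounds, the server chooses a parameter $\theta$ and receives $g^1(\theta),\dots,g^B(\theta)$ and all the $g_{\mathcal D_{S_i}}(\theta)$. It then outputs $\widehat\theta$. Its choices may be any measurable functions of the earlier replies and a random seed.

This covers FedDA, FedGP, auto-weighting, momentum and coordinatewise preconditioning. Local steps on the batches can be simulated by extra rounds.

**Assumption 2.2.** Training starts at $\theta_0=0$.

1. Every $\nabla\ell(\cdot,z)$ is $\gamma$-Lipschitz, and $\ell_{\mathcal D_T}(0)-\inf\ell_{\mathcal D_T}\le D$.
2. For $\mathcal D_T$-almost every $z$, $\sup_\theta\|\nabla\ell(\theta,z)-g(\theta)\|\le\sigma$.
3. For every source, $\sup_\theta\|g_{\mathcal D_{S_i}}(\theta)-g(\theta)\|\le d$.

### 2.1 Related Work

**Generalization of gradients.** Uniform convergence bounds depend on the dimension or on the structure of the model (Mei et al., 2018; Foster et al., 2018). Stability gives dimension-free bounds (Lei, 2023), but nonconvex iterations can amplify a perturbation at every step (Hardt et al., 2016).

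**Methods using fresh batches.** Spending a fresh batch on each step leaves an optimization term of order $\gamma D/B$. With suitable batch sizes, variance reduction reaches a squared gradient of order $n^{-2/3}$ (Fang et al., 2018; Cutkosky and Orabona, 2019). Chayti et al. (2021) and Even et al. (2022) study collaboration with biased clients using fresh stochastic gradients. Our schedule uses the control variate of Johnson and Zhang (2013) and improves the optimization term by a factor $\log(n/B)$.

**Lower bounds.** The closest work is that of Amir et al. (2021). They show that full-batch methods need $\Omega(\varepsilon^{-4})$ rounds on nonsmooth convex losses; see also Livni (2024). In their setting, more rounds remove the obstruction. Arjevani et al. (2023) treat nonconvex losses but do not allow adaptive reuse of a sample. Chen et al. (2026) allow reuse and count oracle calls. Our bound holds for every number of rounds and is tight in the number of batches.

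We borrow chain constructions from Carmon et al. (2020) and random embeddings from Woodworth and Srebro (2016). The idea of hiding the true direction in sampling noise appears in Amir et al. (2021). Identifying and disabling samples in stages is familiar from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). We also use the square-root measurement of quantum information (Hausladen and Wootters, 1994).

## 3 A Coverage-Free Analysis of Aggregation Rules

**Definition 3.1 (Anchored schedule).** There are $I$ phases of $\tau$ steps each, and $T=I\tau$. Phase $i\in\{0,\dots,I-1\}$ starts at $\theta_i$ with an estimate $u_i$ of $g(\theta_i)$, called its *anchor*. It takes a batch $b$ that has not been used so far, sets $y_0=\theta_i$, and runs

$$y_{t+1}=y_t-\tfrac1\gamma\big(u_i+g^b(y_t)-g^b(\theta_i)\big),\qquad 0\le t<\tau .$$

Then $\theta_{i+1}=y_\tau$. The output $\widehat\theta$ is chosen uniformly from the $T$ points $y_t$, $t<\tau$, of all phases.

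**Theorem 3.2 (Convergence and Generalization without Coverage).** Suppose Assumption 2.2(1) holds and $16^\tau\le s$. Put $\Delta^2=\frac1I\sum_i\mathbb E\|u_i-g(\theta_i)\|^2$. Then

$$\mathbb E\|\nabla\ell_{\mathcal D_T}(\widehat\theta)\|^2\le\frac{3\gamma D}{T}+4\Delta^2 .$$

In particular, let Aggr be any measurable rule. Let $I=\lfloor B/2\rfloor\ge1$ and $u_i={\rm Aggr}(\{g_{\mathcal D_{S_j}}(\theta_i)\}_j,\,g^{b'}(\theta_i))$, with a separate unused batch $b'$ for each anchor. Then $\Delta^2$ is exactly the Delta error $\Delta^2_{\rm Aggr}$ for sample size $s$, where $\pi$ is the average of the laws of the $\theta_i$.

**Interpretation.** By Markov's inequality, the factor $C_\epsilon/\delta^2$ in (1) becomes $4/\delta$. The rule need not be Lipschitz, and the iterates need not converge. In exchange, the Delta error is that of one batch, the output is a random iterate, and training stops after order $B\log s$ steps. The next theorem shows that the limit on training is unavoidable.

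**Theorem 3.3 (Lower Bound for All Servers).** Fix $n\ge2$, a divisor $B$ of $n$, integers $N,R\ge1$, and $\gamma,D,\sigma,d>0$. In every sufficiently large dimension, each $B$-batch server with $R$ rounds has an instance satisfying Assumption 2.2 on which, with probability at least $9/10$,

$$\|\nabla\ell_{\mathcal D_T}(\widehat\theta)\|^2\ge c\min\Big\{d^2,\ \sigma^2,\ \frac{\gamma D}{B\log n}\Big\}.$$

**Interpretation.** Take $d^2=\sigma^2=\gamma D$ and $B\le n^{1/3}$. The gradient of one batch has Delta error at most $B\sigma^2/n$ for every $\pi$, which is negligible compared with the lower bound. So no schedule achieves $O(\gamma D/T+\Delta^2_{\rm Aggr})$ in all dimensions for $T\gg B\log n$. This includes the iteration in (1).

The proof builds a chain with $B$ stages. To pass a stage, the server must move along some combination of the batch gradients. Then $O(\log n)$ tensor squarings amplify the sampling noise in this combination until the loss can identify a batch that was used. An identified batch gives no signal in the later stages. At the end no batch gives a signal, while the population gradient is still large.

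## 4 Methods: Choosing the Anchors

Any FDA rule can supply the anchors. For FedDA with fixed weights $\beta_j$, Theorem 3.2 and JZK's Theorem 4.2 give

$$\mathbb E\|g(\widehat\theta)\|^2\le\frac{3\gamma D}{T}+\frac4N\sum_{j=1}^N\Big((1-\beta_j)^2\frac{\sigma^2}{s}+\beta_j^2\,\mathbb E_{\theta\sim\pi}\|g_{\mathcal D_{S_j}}(\theta)-g(\theta)\|^2\Big).$$

For large $B$, the term $\sigma^2/s$ can dominate. We then use the recursive estimator of Cutkosky and Orabona (2019). Let $u_0$ be the average gradient of $I$ batches at $\theta_0$. With an unused batch $b'$ each time, set

$$u_{i+1}=g^{b'}(\theta_{i+1})+(1-\alpha)\big(u_i-g^{b'}(\theta_i)\big).\tag{2}$$

The whole schedule uses fewer than $3I$ batches.

**Theorem 4.1.** Suppose Assumption 2.2(1,2) holds, $B\ge3$ and $s\ge288$. Take $I=\lfloor B/3\rfloor$, $\tau=\lfloor\log_{16}s\rfloor$ and $\alpha=\max\{1/I,\,72\tau^2/s\}$. With the anchors (2),

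$$\mathbb E\|g(\widehat\theta)\|^2\le\frac{6\gamma D}{I\tau}+\frac{27\sigma^2}{Is}+\frac{1296\,\sigma^2\tau^2}{s^2}.$$

Define the dimension-free minimax risk by

$$\mathcal R(n,B)=\inf_R\ \sup_m\ \inf_{\rm servers}\ \sup_{\rm instances}\ \mathbb E\|g(\widehat\theta)\|^2,$$

where the servers have $R$ rounds and the instances satisfy Assumption 2.2 in $\mathbb R^m$.

**Corollary 4.2 (Optimal Rate).** If $\sigma^2\le\gamma D$ and $B\le n^{2/3}/\log n$, then up to absolute constants,

$$\mathcal R(n,B)\asymp\min\Big\{d^2,\ \sigma^2,\ \frac{\gamma D}{B\log n}\Big\}.$$

**Interpretation.** The first term is attained by training on a source alone. The third says that each target batch is worth order $\log n$ exact gradient steps. At the upper end of the range of $B$, it equals the variance-reduction rate $\gamma Dn^{-2/3}$.

## 5 Conclusion

The Delta error controls the target gradient, with no coverage constant, for order $B\log(n/B)$ steps. In the range of Corollary 4.2, the resulting rate is optimal among all servers. The lower bound is a worst-case statement in a dimension at least exponential in $n$. We do not determine the rate in moderate dimension or for $B>n^{2/3}/\log n$.

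## Appendix A: Supplementary Theoretical Results

### A.1 Proof of Theorem 3.2

As in the proof of JZK's Theorem A.1, smoothness gives, for all $y$ and $u$,

$$\|g(y)\|^2\le2\gamma\big(\ell_{\mathcal D_T}(y)-\ell_{\mathcal D_T}(y-u/\gamma)\big)+\|u-g(y)\|^2.\tag{3}$$

We may assume $\Delta<\infty$. All second moments below are then finite, by induction on the steps.

Fix a phase and condition on $(\theta_i,u_i)$. Put $e_i=u_i-g(\theta_i)$ and

$$\zeta(y)=g^b(y)-g^b(\theta_i)-g(y)+g(\theta_i).$$

The step direction at $y$ is $g(y)+e_i+\zeta(y)$. The map $\zeta$ is $2\gamma$-Lipschitz. For fixed $y$, independence of the samples gives $\|\zeta(y)\|_{L^2}\le\gamma\|y-\theta_i\|/\sqrt s$.

Let $\bar y_t$ follow the same recursion with $g$ in place of $g^b$. This path does not depend on batch $b$, and induction gives $\gamma\|\bar y_t-\theta_i\|\le(2^t-1)\|u_i\|$. The numbers $p_t=\gamma\|y_t-\bar y_t\|_{L^2}$ satisfy $p_0=0$ and

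$$p_{t+1}\le2p_t+\|\zeta(\bar y_t)\|_{L^2}\le2p_t+2^t\|u_i\|/\sqrt s .$$

Hence $p_t\le t2^{t-1}\|u_i\|/\sqrt s$, and

$$\|\zeta(y_t)\|_{L^2}\le\|\zeta(\bar y_t)\|_{L^2}+2p_t\le4^t\|u_i\|/\sqrt s .$$

Since $16^\tau\le s$, the squares sum over $t<\tau$ to at most $\|u_i\|^2/15$.

Write $G=\mathbb E\|g(\widehat\theta)\|^2$. Summing over the phases and using $\|u_i\|^2\le2\|g(\theta_i)\|^2+2\|e_i\|^2$, we get

$$\frac1T\sum_{i,t}\mathbb E\|\zeta(y_t)\|^2\le\frac2{15}(G+\Delta^2).\tag{4}$$

Summing (3) over all steps now gives $G\le2\gamma D/T+2\Delta^2+\frac4{15}(G+\Delta^2)$, which implies the bound. The last assertion holds because batch $b'$ is independent of $\theta_i$. ∎

### A.2 Proof of Theorem 3.3

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,4]$ and 0 on $[9,\infty)$. Hessians of functions with locally Lipschitz gradients are understood almost everywhere.

#### Step 1: The subspaces spanned by batches

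Let $M=10n^2$, let $H=\mathbb R^{M+1}$ have the standard basis $e_0,\dots,e_M$, and put $v_z=e_0+e_z$ for $z\in[M]$. Let $\mathcal A$ be the family of subsets of $[M]$ of size at most $n$, so $\log|\mathcal A|=O(n\log n)$. Write $v_A=\sum_{z\in A}v_z$.

Let $\mathcal W$ consist of the subspaces $W={\rm span}\{v_{A_1},\dots,v_{A_p}\}$, where $p\ge0$ and the $A_i$ are disjoint, nonempty and of total size at most $n$. The $A_i$ are the *parts* of $W$, and their union is its *support*. A vector $x$ lies in $W$ exactly when its coordinates $x_z$, $z\ge1$, are constant on the parts, vanish off the support, and sum to $x_0$.

Call a set $A$ *$W$-good* if $v_A\in W$. Equivalently, $A$ is a possibly empty union of parts. Define

$$W[A]=\begin{cases}\{x\in W:\ x_z=0\text{ for all }z\in A\}&\text{if $A$ is $W$-good,}\\ \{0\}&\text{otherwise.}\end{cases}$$

An *arrangement* is a family $(U_W)_{W\in\mathcal W}$ of subspaces of a Euclidean space, with orthogonal projections $P_W$, such that

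$$U_W\cap U_{W'}=U_{W\cap W'},\qquad \|P_{W'}P_W-P_{W\cap W'}\|^2\le1-\tfrac1{36n^4}.$$

We write $\rho_W(x)={\rm dist}(x,U_W)$.

**Lemma A.1.** The family $\mathcal W$ is closed under intersection. The maps $W\mapsto W$ and $W\mapsto W[A]$ are arrangements. So is the map that assigns $\mathbb R$ if $A$ is $W$-good and $\{0\}$ otherwise. Direct sums and tensor products of arrangements are arrangements. Every arrangement satisfies

$$\rho_{W\cap W'}\le18n^2\max\{\rho_W,\rho_{W'}\}.\tag{5}$$

*Proof.* Given the intersection property, the norm condition is equivalent to $\rho_{W\cap W'}(x)\le6n^2\rho_{W'}(x)$ for all $x\in U_W$. This follows from Pythagoras' theorem applied to $x-P_{W\cap W'}x$. Applying this inequality to $P_Wx$ gives (5).

Given $W,W'$, form a graph on the union of their supports and one extra ground vertex. Join two elements if they share a part of $W$ or of $W'$. Join an element to the ground if it is missing from one of the supports. Then $W\cap W'$ is spanned by the $v_A$, where $A$ runs over the components not containing the ground. So $W\cap W'\in\mathcal W$.

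Let $x\in W$ be at distance $\rho$ from $W'$, and give the ground the value 0. The values $x_z$ change by at most $2\rho$ along an edge, hence by at most $4n\rho$ within a component. Replace them by 0 on the ground component, and by one representative value on each other component. This changes at most $n$ coefficients in $x=\sum_z x_zv_z$. It produces a point of $W\cap W'$ within distance $4\sqrt2\,n^2\rho\le6n^2\rho$ of $x$.

For the second map, note that $W[A]\in\mathcal W$ and $W[A]\cap W'[A]=(W\cap W')[A]$. The third map and direct sums are immediate. Finally, $P_{W'}P_W$ is the direct sum of the identity on $U_{W\cap W'}$ and an operator of squared norm at most $1-1/(36n^4)$ on its orthogonal complement. This form is preserved by tensor products, and tensor products commute with intersections. ∎

#### Step 2: Identifying a batch from a tensor power

**Lemma A.2.** Fix a constant $C_1\ge1$ and let $\eta=e^{-C_1n^2}$. There are a power of two $K\ge2$ with $K=O(n^{10})$, and operators $Q_A$ on $H^{\otimes K}$ indexed by the nonempty $A\in\mathcal A$, such that $\sum_AQ_A^\top Q_A={\rm Id}$. For every $W\in\mathcal W$ and $y\in W^{\otimes K}$, they satisfy:

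1. $\|Q_Ay\|\le\eta\|y\|$ if $A$ is not $W$-good.
2. ${\rm dist}(Q_A^\top Q_Ay,\,W^{\otimes K})\le\eta\|y\|$ for every $A$.

*Proof.* All sets indexing operators in this proof are nonempty. Put $\bar v_A=v_A/|A|$ and $\omega=1/(2n^4)$, and define

$$O_A=\bar v_A\bar v_A^\top+\frac{|A|}{2n^3}{\rm Id},\qquad G_A={\rm Id}+\frac\omega{18}O_A,\qquad \Sigma=\sum_AG_A^{\otimes K},\qquad Q_A=(G_A^{\otimes K})^{1/2}\Sigma^{-1/2}.$$

Then $0\preceq O_A\preceq3\,{\rm Id}$ and $\sum_A Q_A^\top Q_A={\rm Id}$. Fix $W\ne\{0\}$. Call a set good if it is $W$-good, and bad otherwise. For good $A$, the operator $G_A$ preserves $W$.

*(a) Each bad set $A$ has a random good set $A'$ such that*

$$\langle x,O_Ax\rangle\le\mathbb E\langle x,O_{A'}x\rangle-\omega\|x\|^2\qquad\text{for all }x\in W.\tag{6}$$

Let $Z$ be the support of $W$, and let $k_1=|A\cap Z|$ and $k_0=|A\setminus Z|$. For $t$ uniform on $[0,1]$, let $A_t$ be the union of the parts $E$ with $|A\cap E|>t|E|$. Then $\mathbb E|A_t|=k_1$, and $\mathbb E\langle x,v_{A_t}\rangle=\langle x,v_{A\cap Z}\rangle$ for $x\in W$. If $k_1>0$, let $\mu_1$ be the law of $A_t$ reweighted by $|A_t|/k_1$. Thus $\mathbb E_{\mu_1}\langle x,\bar v_{A'}\rangle=\langle x,\bar v_{A\cap Z}\rangle$.

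Let $\mu_0$ choose a part with probability proportional to its size. Since $\sum_{z\in Z}x_z=x_0$,

$$\mathbb E_{\mu_0}\langle x,\bar v_{A'}\rangle^2=\frac1{|Z|}\sum_{z\in Z}(x_0+x_z)^2\ge x_0^2+\frac{\|x\|^2}n .$$

Draw $A'$ from $(k_1\mu_1+k_0\mu_0)/|A|$. As $\langle x,v_z\rangle=x_0$ for $z\notin Z$, Jensen's inequality gives

$$\langle x,\bar v_A\rangle^2\le\mathbb E\langle x,\bar v_{A'}\rangle^2-k_0\|x\|^2/n^2 .$$

If $k_0\ge1$, this proves (6), because the size term in $O_A$ is at most $1/(2n^2)$. If $k_0=0$, then $A$ splits some part $E$. The indicators of the parts included in $A_t$ are nonnegatively correlated, so ${\rm Var}|A_t|\ge|A\cap E|\,|E\setminus A|\ge1$. Hence $\mathbb E|A'|\ge|A|+1/n$, and (6) follows again.

*(b) Tensorization.* In this part all operators act on $W$. Let $\widetilde G$ be the compression of $G_A$ to $W$, and put $q=1-\omega^2/36$. By (6) and the inequalities $1-t\le(1+t)^{-1}\le1-t+t^2$ for $t\ge0$,

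$$\mathbb E\,G_{A'}^{-1}\preceq\widetilde G^{-1}-\tfrac{\omega^2}{36}{\rm Id}\preceq q\,\widetilde G^{-1}.$$

So $Y=q\,\widetilde G^{-1/2}G_{A'}\widetilde G^{-1/2}$ satisfies $\mathbb E\log Y\succeq{\rm Id}-\mathbb EY^{-1}\succeq0$. The operator $\log Y^{\otimes K}$ is the sum of $K$ copies of $\log Y$, each acting on one factor. Therefore $\mathbb EY^{\otimes K}\succeq{\rm Id}+\mathbb E\log Y^{\otimes K}\succeq{\rm Id}$. Equivalently, $\widetilde G^{\otimes K}\preceq q^K\,\mathbb E\,G_{A'}^{\otimes K}$.

Let $P$ be the projection onto $W^{\otimes K}$, and let $\Sigma_0$ be the sum of $G_A^{\otimes K}$ over the good sets. Then $\Sigma_0$ commutes with $P$, and

$$\Sigma_0\preceq\Sigma,\qquad P(\Sigma-\Sigma_0)P\preceq\eta_0\Sigma_0P,\qquad\text{where }\eta_0=|\mathcal A|q^K.\tag{7}$$

*(c) Normalization.* Put $J=\Sigma^{1/2}\Sigma_0^{-1/2}$ and $X=P(\Sigma^{1/2}-\Sigma_0^{1/2})P$. We have $(P\Sigma^{1/2}P)^2\preceq P\Sigma P$. Together with (7) and operator monotonicity of the square root, this gives $0\preceq X\preceq\eta_0\Sigma_0^{1/2}P$.

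Take $K\ge\log_2|\mathcal A|$. The spectrum of $\Sigma_0$ l lies in $[1,|\mathcal A|2^K]$, so it is covered by at most $3K$ dyadic intervals. Let $y\in W^{\otimes K}$ be a unit vector in the spectral subspace of one interval. Then $\|Jy\|^2\le1+\eta_0$ by (7). The Cauchy–Schwarz inequality for the form $X$ gives

$$\langle y,Jy\rangle=1+\langle y,X\Sigma_0^{-1/2}y\rangle\ge1-2\eta_0 .$$

Thus $\|Jy-y\|^2\le5\eta_0$. Summing over the intervals, $\|Jy-y\|\le\eta_1\|y\|$ for all $y\in W^{\otimes K}$, where $\eta_1=\sqrt{15K\eta_0}$.

The operator $J'=\Sigma^{-1/2}\Sigma_0^{1/2}$ is a contraction, and $\langle Jy,J'y\rangle=\|y\|^2$. Hence on $W^{\otimes K}$ we have $\|J'y-Jy\|^2\le\eta_0\|y\|^2$, and so $\|J'y-y\|\le2\eta_1\|y\|$.

Now let $y\in W^{\otimes K}$ be a unit vector. Then $Q_Ay$ is within $\eta_1$ of $w=Q_AJy=(G_A^{\otimes K})^{1/2}\Sigma_0^{-1/2}y$.

- If $A$ is bad, then $\|w\|^2\le\eta_0$ by (7).
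- If $A$ is good, then $Q_A^\top w=J'y'$, where $y'=\Sigma_0^{-1/2}G_A^{\otimes K}\Sigma_0^{-1/2}y$ lies in $W^{\otimes K}$ and has norm at most 1.

As $\|Q_A\|\le1$, both claims hold with $3\eta_1$ in place of $\eta$. Finally, $q^K\le e^{-K/(144n^8)}$. So $3\eta_1\le\eta$ once $K$ is a sufficiently large constant multiple of $n^{10}$. ∎

#### Step 3: Removing small leaks

Given an arrangement, define the *leak* of a function $F$ as $\sup_W\sup_{x\in U_W}\rho_W(\nabla F(x))$. A server with exact arithmetic could exploit any leak, and also any curvature normal to $U_W$. The next lemma removes both, using logarithmic cutoffs.

**Lemma A.3.** There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1$ and $\nu=\epsilon e^{-C_0n^2}$. Let $F$ have an $L$-Lipschitz gradient, where $L\ge1$, and leak at most $\nu$. Then there is a function $\widetilde F$ with a $2L$-Lipschitz gradient such that $|\widetilde F-F|+\|\nabla\widetilde F-\nabla F\|\le CL\epsilon$ everywhere, and

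$$\widetilde F=\widetilde F\circ P_W\quad\text{on }\{\rho_W<\nu\},\qquad\text{for every }W\in\mathcal W.$$

*Proof.* Let $\lambda$ be a large constant multiple of $n$. For $0\le r\le n$, put

$$\nu_r=\epsilon\,(36n^2e^\lambda)^{-r-1},\qquad \chi_r(\rho)=\chi\big(4+5\lambda^{-1}\log(\rho/\nu_r)\big).$$

Choose $C_0$ so that $\nu\le\nu_n$. The function $\chi_r$ equals 1 for $\rho\le\nu_r$ and 0 for $\rho\ge e^\lambda\nu_r$. It satisfies $|\chi_r'|\le C/(\lambda\rho)$ and $|\chi_r''|\le C/(\lambda\rho^2)$.

Define the tubes $\mathcal T_W=\{\rho_W<\nu_{\dim W}\}$. By (5),

$$W\not\subseteq W'\ \text{ and }\ \rho_W(x),\rho_{W'}(x)\le e^\lambda\nu_{\dim W}\quad\Longrightarrow\quad x\in\mathcal T_{W\cap W'}.\tag{8}$$

Starting from $F_{-1}=F$, set

$$F_r=F_{r-1}+\sum_{\dim W=r}\chi_r(\rho_W)\,E_W,\qquad E_W=F_{r-1}\circ P_W-F_{r-1}.$$

We prove three statements by induction on $r$:

- *Flatness:* $F_r=F_r\circ P_W$ on $\mathcal T_W$ whenever $\dim W\le r$.
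- *Leak:* $F_r$ has leak at most $\nu$.
- *Smoothness:* $\nabla F_r$ is $L_r$-Lipschitz, where $L_r=(1+C/\lambda)^{r+1}L$.

Call $W$ of dimension $r$ *active* at $x$ if $\rho_W(x)\le e^\lambda\nu_r$. Let $\mathcal O$ be the union of the tubes $\mathcal T_{W'}$ with $\dim W'<r$.

*Flatness.* Suppose $W$ is active at a point $x\in\mathcal T_{W'}$ with $\dim W'<r$. Then $x\in\mathcal T_{W\cap W'}$, either trivially or by (8) with the roles reversed. The point $P_Wx$ lies in the same tube and has the same projection onto $U_{W\cap W'}$. So $E_W(x)=0$ by induction, and $F_r=F_{r-1}$ on the open set $\mathcal O$.

Outside $\mathcal O$, (8) shows that at most one $W$ is active. In both cases, $F_r=F_{r-1}\circ P_W$ on $\mathcal T_W$ when $\dim W=r$. This proves flatness. It remains to consider points outside $\mathcal O$, near which $F_r=F_{r-1}+\chi_r(\rho_W)E_W$ for at most one $W$.

*Leak.* If $x\in U_{W'}\setminus\mathcal O$ and $W$ is active at $x$, then $W\subseteq W'$ by (8). In the formula

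$$\nabla F_r(x)=(1-\chi_r)\nabla F_{r-1}(x)+\chi_rP_W\nabla F_{r-1}(P_Wx)+\chi_r'E_W\nabla\rho_W(x),$$

the last two terms lie in $U_{W'}$. So the leak does not increase.

*Smoothness.* The leak bound gives $\|\nabla E_W\|\le\nu+L_{r-1}\rho_W$ and $|E_W|\le\nu\rho_W+L_{r-1}\rho_W^2$. The derivatives of $\chi_r$ vanish unless $\rho_W\ge\nu$, and $\|\nabla^2\rho_W\|\le1/\rho_W$. Hence $\nabla^2F_r$ is a convex combination of $\nabla^2F_{r-1}$ and $\nabla^2(F_{r-1}\circ P_W)$, plus terms of norm at most $CL_{r-1}/\lambda$.

Our choice of $\lambda$ makes $L_n\le2L$. The same estimates show that step $r$ changes values and gradients by at most $CL\epsilon2^{-r}$. Take $\widetilde F=F_n$. ∎

#### Step 4: The chain

Let $\mathcal A_r=\{A\in\mathcal A:|A|\ge rs\}$ and $X_r=\bigoplus_{A\in\mathcal A_r}H$. For $r=0,\dots,B$, stage $r$ consists of the following blocks, in this order. Each block carries a closed convex cone and an arrangement.

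| Block | Space | Cone | Subspace for $W$ |
|---|---|---|---|
| label | $\mathbb R^{\mathcal A_r}$ | nonnegative orthant | coordinates of the $W$-good sets |
| vector | $X_r$ | $\{0\}$ | $X_r(W)=\bigoplus_AW[A]$ |
| matrix, for $1\le l\le\log_2K$ | $X_r^{\otimes2^l}$ | symmetric positive semidefinite matrices | $X_r(W)^{\otimes2^l}$ |

A matrix block is viewed as the space of matrices on the preceding block. Stage $B$ has no matrix blocks.

Write $x=(x^1,\dots,x^k)$ for a point in the direct sum $\mathcal X$ of all blocks. There are $k=O(B\log n)$ blocks. By Lemma A.1, the direct sums $U_W\subseteq\mathcal X$ of the listed subspaces form an arrangement.

**Block potentials.** Let $y_+$ denote the projection of a block $y$ onto its cone. Let $h(t)=t^2$ for $t\le1/2$ and $h(t)=t-1/4$ otherwise. The gradient of $h(\|y_+\|)$ is the projection of $2y_+$ onto the unit ball, so it is 2-Lipschitz. Put $w(y)=\frac12\|y\|^2-h(\|y_+\|)$.

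Call the block *on* if $\|y_+\|>1/2$. In that case $\nabla w(y)=y-y_+/\|y_+\|$. Otherwise the block is *off*, $\nabla w(y)=(y-y_+)-y_+$, and

$$\|\nabla w(y)\|=\|y\|,\qquad\langle\nabla w(y),f\rangle\le0\ \text{ for every $f$ in the cone}.\tag{9}$$

Indeed, $y-y_+$ lies in the polar cone and is orthogonal to $y_+$, and any two elements of the cone have nonnegative inner product. Vector blocks are always off.

**Links.** Consecutive blocks are joined by a function $\phi_j(x^j,x^{j+1})$ of one of three kinds.

*Sample links* join a label block $a$ to a vector block $u$. They are the only terms that depend on the sample $z\in[M]$:

$$\phi(a,u)=\sum_{A\not\ni z}a_A\langle u_A,v_z\rangle\Big(1-\chi\big((a_A^2+\|u_A\|^2)/\zeta^2\big)\Big).$$

The summands use disjoint variables. By scaling, their Hessians are bounded by $C$ for every $\zeta>0$. Fix $\zeta$ so small that the last factor changes $\nabla\phi$ by at most $1/10$ everywhere.

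*Squaring links* lead into the matrix blocks: $\phi(y,Y)=\langle Y,y\otimes y\rangle$.

*Identification links* join the last block $y\in X_r^{\otimes K}$ of stage $r$ to the label block $a$ of stage $r+1$. Decompose $X_r^{\otimes K}$ into copies of $H^{\otimes K}$, called sectors, indexed by $(A_1,\dots,A_K)\in\mathcal A_r^K$. For $A'\in\mathcal A_{r+1}$, define an operator $R_{A'}$ sector by sector:

- If the $A_i$ are not all equal, it is the identity when $\bigcup_iA_i=A'$, and zero otherwise.
- If all the $A_i$ equal $A$, it is $Q_{A'\setminus A}$ when $A'\supsetneq A$, and zero otherwise.

Then $\sum_{A'}\|R_{A'}y\|^2\le\|y\|^2$. Put

$$\phi(y,a)=\sum_{A'}\psi(R_{A'}y,a_{A'}),\qquad\psi(p,t)=\frac{t\|p\|^2}{\sqrt{\|p\|^2+t^2}},\qquad\psi(0,0)=0.$$

The function $\psi$ is 2-homogeneous and has a $C$-Lipschitz gradient. The vector $\nabla_p\psi$ equals $p$ times a scalar in $[-2,2]$. Moreover, $0\le\partial_t\psi\le\|p\|$, and $\partial_t\psi=\|p\|$ at $t=0$.

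Let $a_\emptyset$ be the coordinate of the empty set in the first block. Put $t_j=\sum_{i\ge j}\|x^i\|^2$ and $\phi_0=a_\emptyset$, and define

$$\Lambda_z(x)=\phi_0+\sum_{j=1}^{k-1}\chi(t_j)\,\phi_j(x^j,x^{j+1}),\qquad F(x)=\sum_{j=1}^kw(x^j)-\kappa\,\mathbb E_z\Lambda_z(x).$$

Here $z$ is uniform on $[M]$, and $\kappa\le1$ is a small absolute constant, fixed in Lemma A.4.

**Bounds on the links.** Let $b_j^2=\|x^j\|^2+\|x^{j+1}\|^2$. Only indices with $t_j\le9$ contribute to the sum in $\Lambda_z$. Over these indices,

$$\textstyle\sum_jb_j^2\le18,\qquad|\phi_j|\le Cb_j^2,\qquad\|\nabla\phi_j\|\le Cb_j,\qquad\|\nabla^2\phi_j\|\le C.\tag{10}$$

Each $\chi(t_j)$ has gradient and Hessian bounded by $C$, and each block meets at most two links. The mixed Hessian terms are bounded because $\sum_jb_j\|(p^j,p^{j+1})\|\le6$ for every unit vector $p$. Hence any subsum of $\sum_j\chi(t_j)\phi_j$ has value, gradient and Hessian bounded by $C$.

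When the $n$ samples are distinct, let $Z_1,\dots,Z_B\subseteq[M]$ be the batches and put $V={\rm span}\{v_{Z_1},\dots,v_{Z_B}\}\in\mathcal W$.

**Lemma A.4.** For a small enough absolute constant $\kappa$ and all large enough $C_1$, every $x\in U_V$ satisfies $\|\nabla F(x)\|>\varepsilon_0:=\kappa^3/100$.

*Proof.* Suppose $\|\nabla F(x)\|\le\varepsilon_0$. Then $\sum_l\|\nabla w(x^l)\|^2\le(C\kappa)^2$. Let $j$ be the last block that is on, with $j=0$ if there is none. We have $t_{j+1}\le(C\kappa)^2$, and $\big|\|x^j\|-1\big|\le C\kappa$ if $j>0$. So the cutoffs of all links from $j$ onward equal 1 near $x$.

Let $f_l=\mathbb E_z\nabla_{x^l}\phi_{l-1}$. For $l>j$, (10) gives

$$\|\nabla_{x^l}F-\nabla w(x^l)+\kappa f_l\|\le C\kappa\big(\|x^l\|+\|x^{l+1}\|\big),$$

with the convention $x^{k+1}=0$. For $l\ge j+2$ we also have $\|f_l\|\le Cb_{l-1}$. Using (9) and summing squares, we get $\sqrt{t_{l+1}}\le\varepsilon_0+C\kappa\sqrt{t_l}$ for all $l>j$. For small $\kappa$ this implies $\|x^{l+1}\|\le2\varepsilon_0+\|x^l\|$, and therefore

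$$\|\nabla w(x^l)-\kappa f_l\|\le2\varepsilon_0+\tfrac12\|x^l\|\qquad(l>j).\tag{11}$$

If $f_l$ lies in the cone of block $l$, then by (9) the left side is at least $\max\{\|x^l\|,\kappa\|f_l\|\}$. It follows that

$$\kappa\|f_l\|\le4\varepsilon_0\qquad\text{whenever $l>j$ and $f_l$ lies in its cone.}\tag{12}$$

We derive a contradiction in each of four cases.

*Case 1: $j=0$.* Then $f_1$ is a unit vector in the orthant, contradicting (12).

*Case 2: link $j$ is a squaring link.* Then $f_{j+1}=x^j\otimes x^j$ lies in the cone and has norm at least $1/2$, contradicting (12).

*Case 3: link $j$ is an identification link leaving stage $r$.* Write $y=x^j\in X_r(V)^{\otimes K}$. In a sector where $y$ is nonzero, each $A_i$ is a union of at least $r$ batches. If the $A_i$ are not all equal, their union contains at least $r+1$ batches, so it lies in $\mathcal A_{r+1}$. If they all equal $A$, then $A\cup E\in\mathcal A_{r+1}$ for every nonempty $V[A]$-good set $E$, and $E$ is disjoint from $A$. Lemma A.2(1), applied to $V[A]$, now gives

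$$\textstyle\sum_{A'}\|R_{A'}y\|^2\ge(1-|\mathcal A|\eta^2)\|y\|^2 .$$

The left side is the value of $\|f_{j+1}\|^2$ at $x^{j+1}=0$. Since $\|x^{j+1}\|\le C\kappa$, we get $\|f_{j+1}\|\ge1/2$. The vector $f_{j+1}$ is nonnegative, so this contradicts (12).

*Case 4: link $j$ is a sample link.* The $e_0$-coordinate of $\frac1M\sum_{z\notin A}v_z$ is at least $9/10$. So $\|f_{j+1}\|\ge\frac9{10}\|x^j\|-\frac1{10}\ge\frac12$, and (11) gives $\|x^{j+1}\|\ge\kappa/4$.

This is impossible in stage $B$. There the only $V$-good label is the whole sample, so $X_B(V)=\{0\}$. In an earlier stage, $f_{j+2}=x^{j+1}\otimes x^{j+1}$ lies in the cone and $\kappa\|f_{j+2}\|\ge\kappa^3/16$, contradicting (12). ∎

#### Step 5: Making the batch losses depend only on $U_V$

**Lemma A.5.** There are $\nu>0$ and functions $f_\star$ and $f_z$, $z\in[M]$, on $\mathcal X$, all with $C$-Lipschitz gradients, such that

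$$|f_\star(0)|\le C,\qquad\|\nabla f_\star\|\le C\sqrt k,\qquad|f_z-f_\star|+\|\nabla f_z-\nabla f_\star\|\le C.$$

For every sample of distinct points, the following hold on $\{\rho_V<\nu\}$:

1. The function $f_\star$ and each batch average $\frac1s\sum_{z\in Z_b}f_z$ satisfy $f=f\circ P_V$.
2. $\|x+\mathbb E_z\nabla f_z(x)\|\ge\varepsilon_0/2$.

*Proof.* Write $\sum_jw(x^j)-\kappa\Lambda_z=\frac12\|x\|^2+F_\star-\kappa\Xi_z$, where $\Xi_z$ collects the sample links with their cutoffs.

*The common part.* The terms $h(\|x^j_+\|)$, $\phi_0$, $t_j$ and the squaring links have zero leak.

Consider an identification link at a point of $U_W$. Unions of $W$-good sets are $W$-good. Apply Lemma A.2 to $W[A]$ in each sector whose labels all equal $A$. It gives $\|R_{A'}y\|\le\eta\|y\|$ when $A'$ is not $W$-good. It also shows that every $R_{A'}^\top R_{A'}y$ is within $\eta\|y\|$ of $X_r(W)^{\otimes K}$. By the stated properties of $\nabla\psi$ and by (10), $F_\star$ has leak at most $C|\mathcal A|\eta$.

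The gradient of $F_\star$ is $C$-Lipschitz, with $C$ independent of $C_1$. Choose an absolute constant $\epsilon$ for which the error in Lemma A.3 is at most $\varepsilon_0/8$. Then choose the absolute constant $C_1$ so large that $C|\mathcal A|\eta\le\epsilon e^{-C_0n^2}$ and Lemma A.4 applies. Let $f_\star=\widetilde F_\star$.

*The sample part.* Apply Lemma A.3 with a parameter $\epsilon'$ to each $t_j$ on $\mathcal X$. Apply it also to $\|\cdot\|^2$ on $H$, with the arrangement $W\mapsto W$. These functions have zero leak, so $\epsilon'$ may be arbitrarily small. Call the results $\tilde t_j$ and $\tilde q$. Obtain $\widetilde\Xi_z$ from $\Xi_z$ by substituting $\tilde t_j$ for $t_j$ and $\tilde q(u_A)$ for $\|u_A\|^2$.

Each link of $\Xi_z$ is supported where its own variables are bounded. So as $\epsilon'\to0$, the values and gradients of $\widetilde\Xi_z$ converge uniformly to those of $\Xi_z$. The same is true of all chain-rule terms of the Hessian that do not contain $\nabla^2\tilde t_j$ or $\nabla^2\tilde q$.

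The remaining terms are bounded by $C$, both before and after the substitution. Indeed, the absolute values of the coefficients of the $\nabla^2\tilde t_j$ sum to at most $C$, by (10). The matrices $\nabla^2\tilde q(u_A)$ act on disjoint variables. Each has a coefficient of size at most $C|a_A|\|u_A\|/\zeta^2$, which vanishes unless $a_A^2+\|u_A\|^2\le10\zeta^2$.

Fix a small enough $\epsilon'$ and put $f_z=f_\star-\kappa\widetilde\Xi_z$. The stated bounds follow. Claim 2 follows from Lemma A.4 once $\nu$ is small.

For claim 1, take $\nu$ smaller than $\zeta$ and smaller than the radii in all our applications of Lemma A.3. On $\{\rho_V<\nu\}$, the functions $f_\star$ and $\tilde t_j$ are unchanged by $P_V$. Consider the term with label $A$ in a sample link, averaged over $z\in Z_b$.

- If $A$ is not $V$-good, then $a_A^2+\|u_A\|^2<\nu^2$. The factor $1-\chi$ vanishes, both at $x$ and at $P_Vx$.
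- If $A$ is $V$-good and contains $Z_b$, the term is absent.
- Otherwise $A$ is $V$-good and disjoint from $Z_b$. The average depends only on $a_A$, $\langle u_A,v_{Z_b}\rangle$ and $\tilde q(u_A)$. All three are unchanged by $P_V$, because $v_{Z_b}\in V[A]$ and $V[A]\in\mathcal W$. ∎

#### Step 6: Random embedding and scaling

Let $m_0=\dim\mathcal X$ and $\varrho=C_2\sqrt k$, where $C_2\ge1$. For an isometry $\Phi:\mathcal X\to\mathbb R^m$ and $z\in[M]\cup\{\star\}$, define

$$\ell(\theta,(\Phi,z))=\tfrac12\|\theta\|^2+\chi(\|\theta\|^2/\varrho^2)\,f_z(\Phi^\top\theta)+C_3k .$$

The target is uniform on $\{(\Phi,z):z\in[M]\}$. Every source is the point mass at $(\Phi,\star)$.

By Lemma A.5, $|f_z(x)|\le C+C\sqrt k\|x\|$. So the loss is nonnegative for a suitable absolute constant $C_3$, and the initial gap is at most $Ck$. By the product rule, the gradients are $L$-Lipschitz for an absolute constant $L$, and both the noise and the source distance are at most $C$.

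The middle term has gradient at most $C\sqrt k$, with $C$ independent of $C_2$. Fix $C_2$ so large that $\|g(\theta)\|\ge1$ whenever $\|\theta\|\ge2\varrho$.

Draw $\Phi$ uniformly at random, independently of the sample indices. The indices are distinct with probability at least $19/20$. Condition on distinct indices, on $\Phi P_V$, and on the seed of the server.

Run the server against *ideal* replies, computed with $f_z(P_V\Phi^\top\theta)$ in place of $f_z(\Phi^\top\theta)$. These replies depend only on the conditioned variables, so the $R$ queries and the output are now fixed points. The restriction of $\Phi$ to $U_V^\perp$ is still a uniformly random isometry into $(\Phi U_V)^\perp$. Each of these points with $\|\theta\|\le3\varrho$ therefore satisfies

$$\mathbb E\,\rho_V(\Phi^\top\theta)^2\le\frac{9\varrho^2m_0}{m-m_0}.$$

Take $m\ge m_0+180(R+1)\varrho^2m_0/\nu^2$. By Markov's inequality, with probability at least $19/20$, all these points satisfy $\rho_V(\Phi^\top\theta)<\nu$.

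On this event, the true and ideal replies agree at every query. For $\|\theta\|\le3\varrho$ this is Lemma A.5(1), and for larger $\theta$ the cutoff vanishes. By induction on the rounds, the two runs coincide. If $\|\widehat\theta\|<2\varrho$, then $\|g(\widehat\theta)\|\ge\|\Phi^\top g(\widehat\theta)\|\ge\varepsilon_0/2$ by Lemma A.5(2). Otherwise $\|g(\widehat\theta)\|\ge1$.

So $\|g(\widehat\theta)\|\ge\varepsilon_0/2$ with probability at least $9/10$. By averaging, this also holds for some fixed $\Phi$.

Finally, apply the same argument to the rescaled loss $\frac{L\Gamma^2}\gamma\,\ell\big(\frac{\gamma\theta}{L\Gamma},\cdot\big)$. It has smoothness $\gamma$, noise and source distance at most $C\Gamma$, and initial gap at most $C\Gamma^2k/\gamma$. The gradient at the output has norm at least $\Gamma\varepsilon_0/2$. Taking $\Gamma^2=c\min\{d^2,\sigma^2,\gamma D/k\}$ and recalling that $k=O(B\log n)$ completes the proof. ∎

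### A.3 Proof of Theorem 4.1

We use the notation of Section A.1. The condition $s\ge288$ ensures that $\alpha\le1$. With $\xi=g^{b'}-g$, the recursion (2) reads

$$e_{i+1}=(1-\alpha)e_i+\alpha\,\xi(\theta_{i+1})+(1-\alpha)\big(\xi(\theta_{i+1})-\xi(\theta_i)\big).$$

The last two terms have conditional mean zero. Hence

$$\mathbb E\|e_{i+1}\|^2\le(1-\alpha)\,\mathbb E\|e_i\|^2+\frac{2\alpha^2\sigma^2}s+\frac{2\gamma^2}s\,\mathbb E\|\theta_{i+1}-\theta_i\|^2 .$$

By Cauchy–Schwarz and (4), $\frac{\gamma^2}I\sum_i\mathbb E\|\theta_{i+1}-\theta_i\|^2\le4\tau^2(G+\Delta^2)$. Also $\mathbb E\|e_0\|^2\le\sigma^2/(Is)$. Summing over $i$ gives

$$\Delta^2\le\frac{\sigma^2}{\alpha I^2s}+\frac{2\alpha\sigma^2}s+\frac{8\tau^2}{\alpha s}(G+\Delta^2)\le E+\frac{G+\Delta^2}9,\qquad\text{where }E=\frac{3\sigma^2}{Is}+\frac{144\sigma^2\tau^2}{s^2}.$$

Thus $\Delta^2\le(9E+G)/8$. Substituting this into Theorem 3.2 gives $G\le6\gamma D/T+9E$. ∎

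### A.4 Proof of Corollary 4.2

The lower bound is Theorem 3.3. For the upper bound, we attain each of the three terms separately.

Run $T$ steps of size $1/\gamma$ along a source gradient and output a uniformly random iterate. By (3), the risk is at most $2\gamma D/T+d^2$. Using the full target gradient instead gives $2\gamma D/T+\sigma^2$. Taking $T$ large yields the first two terms.

For the third term, we may assume that $n$ exceeds an absolute constant, because the output $\widehat\theta=0$ has risk at most $2\gamma D$.

If $B\ge3$, apply Theorem 4.1. Since $s\ge n^{1/3}\log n$, we have $\tau\asymp\log n$ and $\tau/s\le n^{-1/3}$. The risk is therefore at most $C\gamma D/(B\log n)+C\sigma^2n^{-2/3}$, which is $O(\gamma D/(B\log n))$.

If $B\le2$, run $\tau=\lfloor\log_{16}n\rfloor$ steps along the full target gradient $g+\xi$. Compare its iterates $y_t$ with the iterates $\bar y_t$ of gradient descent on $\ell_{\mathcal D_T}$. As in Section A.1, $\gamma\|y_t-\bar y_t\|_{L^2}\le(2^t-1)\sigma/\sqrt n$. So for $t<\tau$,

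$$\|\xi(y_t)\|_{L^2}\le2^{t+1}\sigma/\sqrt n\le\sigma n^{-1/4}.$$

By (3), a uniformly random iterate has risk at most $2\gamma D/\tau+\sigma^2/\sqrt n=O(\gamma D/\log n)$. ∎
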